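# A Sharp Dimension-Free Hölder Threshold for Resilient Consensus of Unknown Integrator-Chain Agents Under DoS Attacks

Claude

*Autonomous unpublished manuscript*

*Abstract*— This paper asks how far the Lipschitz condition can be relaxed in leader–follower consensus under Denial-of-Service (DoS) attacks on the actuator links. Each follower is a chain of $n\ge2$ integrators with a $p$-dimensional position and an unknown matched nonlinearity that is locally $\alpha$-Hölder and of linear growth. The leader's trajectory is bounded and known, and actuators may replay a stored signal during an outage. We prove that arbitrarily accurate consensus, with an ultimate input bound independent of the accuracy, is achievable for all such nonlinearities in every dimension $p$ if and only if $\alpha\ge1-\frac1{2n}$. In that range, a neural variable-structure controller achieves it without knowing the nonlinearity, for attacks of any finite average frequency and any duty cycle below one. Below that range, in sufficiently high dimension, an explicit nonlinearity defeats every controller. In fixed dimension, including scalar agents, the critical exponent is $1-\frac1{2n}+O(n^{-3/2})$.

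## 1 INTRODUCTION

RESILIENT control of multi-agent systems (MASs) must cope with intervals in which an agent receives no commands. The standard model limits the frequency and duration of these intervals [2]. It has been applied to known nonlinear plants [3] and to actuators that store future inputs [4].

Khoshnevisan and Liu [1] identify the Lipschitz condition as a main obstacle to applying this theory to unknown agents. For integrator chains with a rank-deficient input matrix, they propose a neural variable-structure controller intended to give bounded errors without that condition. Their error bound is not shown to be small. This leaves a basic question: can learning make the error arbitrarily small without the Lipschitz condition?

The difficulty comes from the outages. An attacked agent runs in open loop, where a non-Lipschitz equation may have many solutions. Even an exact model and an exact initial state then need not keep the error small.

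Dither is a classical way to smooth a nonlinearity [5], and the closest mathematical results concern regularization by noise. Fractional Brownian paths of Hurst index $H$ restore uniqueness for $\alpha>1-\frac1{2H}$ [6], also for noninteger $H>1$ [7]. Related results cover Brownian integrator chains [8] and generic continuous paths [9]. Hess-Childs and Rowan [10] prove sharpness for $\frac12\le H<1$ using a random time-dependent drift, which defeats each fixed forcing almost surely. These results do not settle the control question, because a learning controller chooses its forcing *as a function of the drift*.

The main contributions, for the model of Section 2, are as follows:

1) **Uniqueness below the stochastic exponent:** If $\alpha>1-1/(2n-\frac1{3p})$, a dither adapted to the nonlinearity, and arbitrarily small in $C^n$, restores open-loop uniqueness. It is selected by discrepancy theory.

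2) **Model-free resilient consensus:** For these exponents, a neural variable-structure controller reaches any prescribed accuracy, with an ultimate input bound independent of that accuracy.

3) **One nonlinearity against all inputs:** If $\alpha<1-\frac1{2n}-\frac6{n(p+3)}$, an explicit autonomous nonlinearity separates solutions by a fixed amount under every input obeying a given bound.

4) **The threshold:** The exact condition valid for all dimensions is $\alpha\ge1-\frac1{2n}$. In each fixed dimension, this threshold is correct up to $O(n^{-3/2})$.

Section 2 formulates the problem. Section 3 designs and analyzes the controller, and Section 4 proves the converse. Sections 5 and 6 contain a discussion and conclusions.

## 2 PROBLEM FORMULATION: MAS UNDER DOS ATTACKS

We use the maximum norm unless stated otherwise. For a function $z$, the capital $Z$ denotes $(z,\dot z,\dots,z^{(n-1)})$. Positive constants $c,C$ may change from line to line.

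### 2.1 Network communication topology

Each follower has a remote controller that measures its state and knows whether the link to its actuator is up. Only that link is attacked. As in [1], the leader is a known command generator, and we take its trajectory to be available in advance to every controller.

Let $r$ be the leader's position plus the follower's constant offset. We assume that $r\in C^n(\mathbb R;\mathbb R^p)$ and that $r,\dots,r^{(n)}$ are bounded. If every follower tracks its reference within $\varepsilon$, all consensus errors are at most $2\varepsilon$. We therefore study one follower. Different followers may have different nonlinearities and attacks.

### 2.2 Heterogeneous MAS modeling

A follower of order $n\ge2$ obeys $y^{(n)}=f(Y)+u+\omega$ with $y\in\mathbb R^p$, that is,
$$\dot Y=AY+B\big(f(Y)+u+\omega\big).\tag{1}$$
Here $A$ is the block shift, $B$ is the inclusion of the last block, and $\omega$ is a disturbance. We write states as $x=(x_1,\dots,x_n)$ with $x_j\in\mathbb R^p$.

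For $0<\alpha<1$, the class $\mathcal F_\alpha$ consists of all $f:\mathbb R^{np}\to\mathbb R^p$ that are $\alpha$-Hölder on bounded sets and satisfy $\sup_x|f(x)|/(1+|x|)<\infty$.

**Remark 1:** For $p=1$, this is the model of [1], with its linear term absorbed into $f$ and its known nonzero gain into $u$. As there, $BB^T$ is singular.

### 2.3 Denial of Service modelling

The attack set $\Xi$ is a union of intervals $[t_j,t_j')$, called outages.

**Assumption 1:** (DoS frequency and duration [2]) There are $n_0,T_0\ge0$, $\tau_D>0$ and $T>1$ such that, for all $s<t$,
$$\#\{j:t_j\in[s,t)\}\le n_0+\frac{t-s}{\tau_D},\qquad |\Xi\cap[s,t)|\le T_0+\frac{t-s}{T}.\tag{2}$$

Consequently there are $T_1,h_1>0$ such that every interval of length $T_1$ contains an attack-free interval of length $h_1$.

During an outage the actuator applies a *fallback*: a measurable function of time that is fixed when the outage begins. Zero inputs, held inputs and buffered inputs are examples. Discontinuous feedback is understood in the Filippov sense.

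**Definition 1:** The class $\mathcal F_\alpha$ is *resilient* if, for every $f\in\mathcal F_\alpha$, every reference and all constants in (2), there is $M$ with the following property. For each $\varepsilon>0$, some causal controller ensures that, when $\omega=0$, all solutions extend to $[0,\infty)$ and satisfy
$$|Y(t)-R(t)|\le\varepsilon,\qquad |u(t)|\le M\qquad\text{for all large }t,\tag{3}$$
for every initial state and admissible attack. The *critical exponent* $\alpha^*(n,p)$ is the infimum of the $\alpha$ for which $\mathcal F_\alpha$ is resilient.

The definition allows the controller to know $f$. The controller constructed below does not.

## 3 NEURAL-VARIABLE-STRUCTURE CONSENSUS CONTROL

Throughout this section,
$$1-\frac{1}{2n-\frac1{3p}}<\alpha<1.\tag{4}$$
Hence $(n-\frac1{6p})(1-\alpha)<\frac12$, $\;n(1-\alpha)<\frac6{11}$, and $\alpha>\frac8{11}$.

### 3.1 Dither design and open-loop uniqueness

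We use the following consequence of Banaszczyk's theorem [11]. Given finitely many vectors $v_i$ and $Q$ test vectors $\phi$ in a Euclidean unit ball, there are signs $\epsilon_i$ such that $|\langle\phi,\sum_i\epsilon_iv_i\rangle|\le C\sqrt{\log 2Q}$ for every $\phi$, with $C$ absolute. The next lemma combines it with the halving method of [12].

**Lemma 1:** Let $c_1,\dots,c_m$ be random vectors. For $\mu$ in a finite set $\mathcal M$, let $a_{\mu b}$ be real functions with $|a_{\mu b}|\le1$ and $\mathbb E\,a_{\mu b}(c_b)=0$. Let $\mathcal S\subset\mathcal M$ be nonempty and put $\lambda=\log(4m|\mathcal M|)$. Then values of the $c_b$ can be chosen so that, for every set $J$ of consecutive indices,
$$\Big|\sum_{b\in J}a_{\mu b}(c_b)\Big|\le
\begin{cases}C\lambda^2\sqrt{|J|}&\text{for all }\mu\in\mathcal M,\\ C\lambda^2\sqrt{|\mathcal S|}&\text{for all }\mu\in\mathcal S.\end{cases}\tag{5}$$

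**Proof:** By the law of large numbers, each $b$ has a list of values, of a common length that is a power of two, on which every $a_{\mu b}$ has average at most $1/m$ in modulus. We halve these lists repeatedly.

When the lists have length $2q$, pair their entries. Let $\hat a_{\mu,bi}$ be half the difference of $a_{\mu b}$ on pair $i$. Assign to this pair the vector
$$\Big(e_{bi},\ (\lambda|\mathcal S|)^{-1/2}\big(\hat a_{\mu,bi}1_{b\in J}\big)_{\mu\in\mathcal S,\ J\text{ dyadic}}\Big),$$
where the $e_{bi}$ are orthonormal. Its Euclidean norm is bounded. As tests, use the coordinate vectors of the second part, and the vectors $(q|J|)^{-1/2}\sum_{b\in J,i}\hat a_{\mu,bi}e_{bi}$ for $\mu\in\mathcal M$ and dyadic $J$.

Keep one entry of each pair according to the resulting sign. The sum of the list averages over a dyadic $J$ changes by $q^{-1}\sum_{b\in J,i}\epsilon_{bi}\hat a_{\mu,bi}$. This is at most $C\lambda\sqrt{|J|/q}$ in modulus, and at most $C\lambda\sqrt{|\mathcal S|}/q$ if $\mu\in\mathcal S$. Sum over $q=1,2,4,\dots$, and split a general $J$ into $O(\lambda)$ dyadic intervals. ∎

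Call $\bar r\in C^n$ *finitely patterned* if its restrictions to the intervals $[m,m+1]$, $m\in\mathbb Z$, are time shifts of finitely many functions.

**Theorem 1:** Assume (4). Let $f\in\mathcal F_\alpha$ and let $\bar r$ be finitely patterned. There are 1-periodic functions $w$, arbitrarily small in $C^n$, such that for $z=\bar r+w$ and every $s$, the only forward solution of
$$\dot\Delta=A\Delta+B\big(f(Z+\Delta)-f(Z)\big),\qquad\Delta(s)=0,\tag{6}$$
is $\Delta\equiv0$.

**Proof:** Stack the finitely many functions $f(\bar R(m+t)+x)$, $t\in[0,1)$, into one function $F(t,x)$ on $(\mathbb R/\mathbb Z)\times\mathbb R^{np}$. After a cutoff outside $|x|\le2$, it is bounded and $\alpha$-Hölder in $x$, uniformly in $t$.

*Step 1: A random dither.* At level $k\ge1$, divide the circle into blocks of length $\tau=2^{-\lceil k/2\rceil}$, shifted by $\tau/2$ when $k$ is even. Fix $\varphi\in C_c^\infty(0,1)$ equal to one on $[\frac14,\frac34]$. A block $b$, with local coordinate $s\in[0,1]$, contributes
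$$k^{-2}\tau^n\varphi(s)\sum_{j<n}c_{b,j}s^j$$
to $w$. The vectors $c_b\in\mathbb R^{np}$ are independent, with a common smooth density of small compact support. Since $\sum k^{-2}<\infty$, every realization is small in $C^n$.

Let $G_k(t,x)$ be the expectation of $F(t,W(t)+x)$ over the levels above $k$, and put $D_k=G_k-G_{k-1}$. Then $G_k\to F(t,W+x)$ uniformly. On a level-$k$ block $b$, the function $D_k$ depends on level $k$ only through $c_b$, and has mean zero in $c_b$.

Put $\ell_j=k^{-2}\tau^{n+1-j}$. Each $t$ lies in the middle half of a block of level $k+1$, $k+2$ or $k+3$. That block's contribution to $W(t)$ has a smooth density at scale comparable to $\ell_j$ in $x_j$. Differentiating this density shows that $G_0$ is Lipschitz in $x$ and that
$$|D_k(t,x)-D_k(t,x')|\le C|x-x'|^\alpha,\qquad
|\ell^\gamma\partial^\gamma\nabla_{x_j}D_k|\le C_\gamma\ell_j^{\alpha-1}.\tag{7}$$
Here $\ell^\gamma$ has one factor $\ell_i$ for each derivative in $x_i$. For the second bound, subtract the value of $F$ with $x_j$ frozen at the center of the convolution. This is allowed because the differentiated density has zero integral in $x_j$.

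*Step 2: Selection of the coefficients.* Write $x=(\xi,v)$ with $v=x_n$, and put $N=\tau^{-1/(6p)}$. Suppose the levels below $k$ are fixed. By (7), the following functions of $t$ are uniformly bounded:

- (a) $[D_k(t,\xi,v)-D_k(t,\xi',v)]/|\xi-\xi'|^\alpha$, for $|\xi|,|\xi'|,|v|\le1$;
- (b) $\ell_n^{1-\alpha}\nabla_vD_k(t,x)$, for $|x|\le1$;
- (c) $\ell_1^{1-\alpha}\ell^\gamma\partial^\gamma\nabla D_k(t,x)$, for $|\gamma|\le6p$ and $x=(x_1,0,\dots,0)$, where $x_1\in(\ell_1/N)\mathbb Z^p$ and $|x_1|\le N\ell_1$.

A parameter grid of $O(\tau^{-C})$ points approximates families (a) and (b) within $\tau$, whatever the coefficients. This follows from (7), which also shows that the quotients in (a) are $O(\tau)$ when $|\xi-\xi'|$ is below a large power of $\tau$. Family (c) has $O(N^{2p})=O(\tau^{-1/3})$ members.

Choose level $k$ by applying Lemma 1 to the normalized block averages of these finitely many functions, componentwise, with (c) as $\mathcal S$. Here $\lambda=O(k)$. For $0\le h=t-s\le1$, we obtain
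$$\Big|\int_s^t\big(D_k(\cdot,\xi,v)-D_k(\cdot,\xi',v)\big)\Big|\le Ck^2\sqrt{\tau h}\,|\xi-\xi'|^\alpha,\tag{8a}$$
$$\Big|\int_s^t\nabla_vD_k(\cdot,x)\Big|\le Ck^4\tau^{\alpha-1}\min\{h,\sqrt{\tau h}\}\le Ck^4\tau^{\alpha-7/10}h^{7/10},\tag{8b}$$
$$\Big|\int_s^t\nabla D_k(\cdot,x)\Big|\le Ck^4\tau^{-n(1-\alpha)}\min\{h,\tau^{5/6}\}\le Ck^4\tau^{5/9-6/11}h^{1/3}.\tag{8c}$$
Incomplete blocks are bounded directly by (7). Estimates (8a) and (8b) hold on the unit ball.

Estimate (8c) holds for all $|x|\le N\ell_1$. Indeed, $N^2\tau\le1$, so such an $x$ differs from a point in (c) by at most $\ell_j/N$ in each $x_j$. Taylor expansion to order $6p$ then leaves a remainder $O(\tau\ell_1^{\alpha-1})$.

*Step 3: Summation.* Let $\Phi_{s,t}(x)=\int_s^tF(\cdot,W+x)$ and $|x|,|x'|\le\sigma\le1$. For the increment in $v$, sum (8b). For the increment in $\xi$, use (8c) on levels with $N\ell_1\ge\sigma$, and (8a) on the others. On the latter levels, (4) gives
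$$k^2\sqrt\tau\le k^4\tau^c(N\ell_1)^{1-\alpha}\le k^4\tau^c\sigma^{1-\alpha}.$$
All three series converge, so
$$|\Phi_{s,t}(x)-\Phi_{s,t}(x')|\le C\big(h^{1/3}|\xi-\xi'|+\sigma^{1-\alpha}h^{1/2}|\xi-\xi'|^\alpha+h^{7/10}|v-v'|\big).\tag{9}$$

*Step 4: Uniqueness.* We use a Riemann-sum argument of nonlinear Young type [6]. Let $\Delta=(\xi,v)$ solve (6) on a short interval of length $\delta$ inside some $[m,m+1]$. Let $\sigma=\sup|\Delta|\le1$, and let $V<\infty$ be the $\frac13$-Hölder seminorm of $v$. The chain structure gives $\sigma\le V\delta^{1/3}$ and $|\dot\xi|\le\sigma$.

On a subinterval $[s,t]$ of length $h$, the dyadic sums
$$\sum_i\Phi_{t_i,t_{i+1}}(\Delta(t_i))-\Phi_{s,t}(0)$$
converge, in the appropriate component of $F$, to $v(t)-v(s)$. By (9), the first sum is at most $C\sigma h^{1/3}$, and the $j$th refinement changes it by at most $C2^jV(2^{-j}h)^{31/30}$. Hence $V\le C\delta^{1/3}V$, so $V=0$ for small $\delta$. Thus no solution can leave zero. ∎

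### 3.2 Controller design

Fix $\varepsilon\in(0,1]$ and an input bound $M$. There is a finitely patterned $\bar r$ with
$$|\bar R-R|\le\varepsilon/4,\qquad|\bar r^{(n)}|\le\|r^{(n)}\|_\infty+\tfrac12.$$
To construct it, take $h=1/m$ with $m$ a large integer. Approximate $r$ by a step function whose time steps and values lie on grids of mesh $h^{n+1}$, and mollify at scale $h$. The result is $O(h)$-close in $C^n$ to the mollification of $r$. It is finitely patterned because $r$ is bounded.

For the variable-structure term we use a homogeneous sliding-mode controller [13]. There are a feedback $u_{vs}$ with $|u_{vs}|\le1$ and a constant $c_0>0$ such that
$$\dot\Delta\in A\Delta+B\big(u_{vs}(\Delta)+[-c_0,c_0]^p\big)$$
is uniformly finite-time stable, with settling time tending to zero with the initial state.

The learning mechanism is a dense search, in the spirit of [14]. Enumerate all triples $(w_q,\hat f_q,\eta_q)$, $q\ge1$, in which:

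- $w_q$ is a 1-periodic trigonometric polynomial with rational coefficients and $\|w_q\|_{C^n}<\varepsilon/4$;
- $\hat f_q$ is a one-hidden-layer tanh network with rational weights and biases;
- $\eta_q\in(0,\varepsilon/2)$ is rational.

Such networks approximate any continuous function uniformly on compact sets [15]. With sat denoting componentwise clipping, define
$$z_q=\bar r+w_q,\qquad\Delta=Y-Z_q,\qquad u_q=\operatorname{sat}_{M-1}\big(z_q^{(n)}-\hat f_q(Z_q)\big).\tag{10}$$
Let $K_\lambda\Delta=\sum_{j=1}^n\binom n{j-1}\lambda^{n+1-j}\Delta_j$.

---

**Algorithm 1:** Start with $q=1$ and zero fallback. Whenever the link is up, store $u_q$ as the fallback.

1. **Recovery.** Use successive periods of lengths $i=1,2,\dots$. In period $i$, apply $u=u_q-K_{2^i}\Delta$ when the link is up. Go to 2 as soon as the link is up and $|\Delta|\le\eta_q$.
2. **Tracking.** Apply $u=u_q+u_{vs}(\Delta)$ when the link is up. If $|\Delta|$ reaches $\varepsilon/2$, increase $q$ by one and go to 1.

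---

### 3.3 Reliability analysis under DoS attacks

**Theorem 2:** Assume (2) and (4). Let $f\in\mathcal F_\alpha$ satisfy
$$M\ge\|r^{(n)}\|_\infty+\max_{|x|\le\|R\|_\infty+1}|f(x)|+3.\tag{11}$$
There is $\omega^*>0$ such that, for every initial state, admissible attack and disturbance with $|\omega|\le\omega^*$, Algorithm 1 switches modes finitely often, all signals are bounded, and (3) holds.

**Proof:** *Every recovery ends.* Let $\chi$ indicate that the link is up. During recovery,
$$\dot\Delta=A\Delta+B(e-\chi K_\lambda\Delta),\qquad|e|\le C(1+|\Delta|).$$
In the coordinates $\lambda^{n-j}\Delta_j$, the attack-free linear part is $\lambda$ times a fixed Hurwitz matrix. For large $\lambda$, therefore,
$$|\Delta(t)|\le C\lambda^{n-1}e^{-c\lambda(t-s)}|\Delta(s)|+C/\lambda$$
on attack-free intervals. During outages, $1+|\Delta|$ grows at a bounded exponential rate.

Period $i$ contains $O(i)$ outages, so $1+|\Delta|\le e^{Ci^3}$ throughout the first $i$ periods, with $C$ depending on the initial error. For $i\ge T_1$, period $i$ contains an attack-free interval of length $h_1$. At its midpoint, $|\Delta|\le e^{Ci^3-c2^i}+C2^{-i}$ when $i$ is large. This is eventually below $\eta_q$.

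*Some tracking mode cannot end.* Take $w$ from Theorem 1 with $\|w\|_{C^n}<\varepsilon/4$. Consider
$$\dot\Delta=A\Delta+B\big(f(Z+\Delta)-f(Z)+e+\chi u_{vs}(\Delta)\big).\tag{12}$$
For each $\rho\in(0,1]$ there is $\rho'\in(0,\rho)$ with the following property. On any interval of length at most $T_1$ on which $\chi$ is constant, an initial error at most $\rho'$ and $|e|\le\rho'$ imply $|\Delta|<\rho$.

Suppose this fails for $\chi=0$. Take counterexamples with $\rho'\to0$, stopped when $|\Delta|=\rho$. After integer time shifts, a subsequence has the same $Z$, because $z$ is finitely patterned. By Arzelà–Ascoli, it yields a nonzero solution of (6), a contradiction.

For $\chi=1$, the property follows from the choice of $u_{vs}$, since $|f(Z+\Delta)-f(Z)+e|\le c_0$ for small $\Delta$ and $e$. In this case we can also require that $\Delta$ vanish within time $h_1$.

An interval of length $T_1$ contains a bounded number of changes of $\chi$. Iterate $\rho\mapsto\rho'$ correspondingly often, starting from $\varepsilon/2$. This gives $\eta\in(0,\varepsilon/2)$ such that $|\Delta(s)|\le\eta$ and $|e|\le\eta$ imply two things: $|\Delta|<\varepsilon/2$ on $[s,s+T_1]$, and $\Delta=0$ at some time in $[s+h_1,s+T_1]$. Restarting at that time shows that $|\Delta|<\varepsilon/2$ forever.

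Set $\omega^*=\eta/2$. Choose $q^*$ with $\eta_{q^*}\le\eta$, with $w_{q^*}$ close to $w$ in $C^n$, and with $\hat f_{q^*}$ close to $f$ on the ball in (11). The clipping in (10) is then inactive. Tracking mode $q^*$ obeys (12) with
$$e=f(Z_{q^*}+\Delta)-f(Z+\Delta)+f(Z)-\hat f_{q^*}(Z_{q^*})+\omega,$$
and $|e|\le\eta$ if the approximations are close enough. This mode cannot end.

The algorithm therefore settles in a tracking mode with $q\le q^*$. In that mode $|Y-R|\le\varepsilon$ and $|u|\le M$. The preceding time interval is finite, so all signals are bounded. ∎

## 4 LIMITS OF RESILIENCE

We construct a cascade of pulses that separates solutions at successively larger scales. Cascades with square-root accumulation of pulses appear in [10]. Here we also assign distinct spatial frequencies to the pulses, so that no input can cancel their sum at all nearby states.

### 4.1 Construction of the nonlinearity

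The first position coordinate $\theta(x)=y_1$ serves as a clock. Another $D$ state coordinates serve as *labels*, extracted by a linear map $\Lambda$. Each label $j$ is assigned a burst $i(j)\le d$ and a force direction $v_j\in\mathbb R^p$. We treat two cases together.

| Case | Range | Labels | $D$ | $H$ | $i(j)$ | $v_j$ |
|---|---|---|---|---|---|---|
| V | $p\ge2$, $d=1$ | $y_2,\dots,y_p$ | $p-1$ | $n$ | $1$ | $e_{j+1}$ |
| S | $n\ge3$, $1\le d\le\frac{n+1}3$ | $\dot y_1,\dots,y_1^{(d)}$ | $d$ | $n-d$ | $j$ | $e_1$ |

In both cases $H\ge2$, $\,2(d-1)\le H-1$, and the labels are derivatives of order at most $n-H$. Assume
$$H(1-\alpha)>\min\Big\{1,\ \frac12+\frac6{D+4}\Big\}.\tag{13}$$
Taking $\beta$ near $0$ or near $D/(D+4)$, we can choose $\beta,g>0$ with
$$4\beta/D<g<1-\beta,\qquad H(1-\alpha)>1+g-\beta/2.\tag{14}$$
Take $\gamma$ slightly larger than $g/(H-1)$, so that $\gamma<1-\beta$ and $g-\gamma(d-1)>2\beta/D$.

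Put $J=2^{15}D$. At stage $k$, set
$$\tau=2^{-k^2},\quad\ell=k\tau^H,\quad G=\tau^{-g},\quad m=\lceil\tau^{-\beta}\rceil,\quad N=\lceil(8J^2m^2)^{1/D}\rceil,\quad a=\frac{\ell G}{\tau\sqrt m}.$$
Powers of $k$ are $\tau^{-o(1)}$, and for some $c>0$,
$$Gm\tau+G\tau^{\gamma(H-1)}+m\tau^{1-\gamma}+N\tau^{-\gamma(d-1)}/G=O(\tau^c).\tag{15}$$

By the Erdős–Turán construction [16], there are $Jm$ integers in $[0,8J^2m^2)$ whose nonzero ordered differences are all distinct. Write them as vectors of $D$ digits in base $N$, and divide by $kN$. This gives vectors $\nu_{lb}$, for $1\le l\le J$ and $1\le b\le m$, with $|\nu_{lb}|\le1/k$ and distinct nonzero differences.

Fix a state $x_*$ with $\dot y_1\ne0$. After an affine change of $y_1$, it has $y_1=0$ and $\dot y_1=1$. On $|x-x_*|\le\frac12$, define
$$L(x)\Delta=\Lambda\Big(\Delta-\frac{\theta(\Delta)}{\theta(Ax)}Ax\Big).$$
Note that $L(x)B=0$. When $|\theta(x)-\theta_0|\le2\tau$, let $\sigma=O(\tau)$ solve $\theta(e^{\sigma A}x)=\theta_0$, and put $\Lambda_{\theta_0}(x)=\Lambda e^{\sigma A}x$. This map has bounded second derivatives, and its differential is $L(e^{\sigma A}x)e^{\sigma A}$. Hence
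$$d\Lambda_{\theta_0}(x)=L(x)+O(\tau),\qquad d\Lambda_{\theta_0}(x)Ax=0,\qquad d\Lambda_{\theta_0}(x)B=O(\tau^{H-1}).\tag{16}$$

Stage $k$ consists of $d$ bursts. Burst $i$ starts at clock value $1/k+i\tau^\gamma$ and has $Jm$ consecutive blocks of clock length $\tau$, indexed by $(l,b)$. On the block starting at $\theta_0$, define
$$f(x)=a\,\chi_0(x)\,\psi\Big(\frac{\theta(x)-\theta_0}\tau\Big)\sum_{j:\,i(j)=i}\cos\Big((le_j+\nu_{lb})\cdot\frac{\Lambda_{\theta_0}(x)}\ell\Big)v_j.\tag{17}$$
Here $\psi\in C_c^\infty(0,1)$ is nonnegative with integral one. The smooth cutoff $\chi_0$ is supported in $|x-x_*|\le\frac12$ and equals one on $|x-x_*|\le\frac14$.

Use all sufficiently large $k$, and set $f=0$ elsewhere. The bursts are disjoint by (15). Stage $k$ has size $O(a)$ and Lipschitz constant $O(a/\ell)$, so its $\alpha$-Hölder norm is $O(a\ell^{-\alpha})$. These norms are summable by (14). Thus $f\in\mathcal F_\alpha$ has compact support and is smooth where $\theta>0$.

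### 4.2 Separation under arbitrary inputs

Let $E$ be compact. A continuous map $\zeta:E\to\mathbb R^D$ *covers* a box $Q$ if every continuous map $E\to Q$ agrees with $\zeta$ somewhere. This adapts the universal maps of [17]. By Brouwer's theorem, the identity of $Q$ covers $Q$.

**Lemma 2:** Suppose $\zeta$ covers $Q$. Let $Q_0\subset Q$ be a box, and let $\kappa:\zeta^{-1}(Q_0)\to\mathbb R^D$ be continuous. Suppose that, for each $j$, $\kappa_j\ge c$ over one face of $Q_0$ normal to $e_j$, and $\kappa_j\le-c$ over the opposite face. Then $\kappa$ covers $[-c,c]^D$.

**Proof:** After sign changes, $\kappa_j\ge c$ over the upper face. Given a continuous $\phi$ with values in $[-c,c]^D$, project $\zeta-\kappa+\phi$ onto $Q_0$, and extend the result to a map $E\to Q_0$ by Tietze's theorem. This map agrees with $\zeta$ at some point, which lies in $\zeta^{-1}(Q_0)$. If $\zeta_j$ is interior there, then $\kappa_j=\phi_j$. On the upper face, agreement forces $\kappa_j\le\phi_j\le c$, and hence equality. The lower face is symmetric. ∎

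A *$k$-plate* is a compact set $E$ of states, together with a center $\bar x$ and a linear map $\Pi:\mathbb R^D\to\mathbb R^{np}$, satisfying the following conditions:

- $\theta(\bar x)=1/k$, $\;L(\bar x)\Pi=I$ and $\|\Pi\|\le k^{2n+1}$;
- the map $\zeta(X)=L(\bar x)(X-\bar x)/\ell$ covers $Q_k=[-4kN,4kN]^D$;
- every $X\in E$ satisfies
$$|X-\bar x-\ell\Pi\zeta(X)|\le\ell.\tag{18}$$

**Lemma 3:** Fix $M$, and let $k$ be large depending on $M$. Let $E$ be a $k$-plate at time $t_0$ with $|\bar x-x_*|\le\frac15$. For every input with $|u|\le M$, the flow of (1) with $\omega=0$ carries a subset of $E$ onto a $(k-1)$-plate. The elapsed time and the displacement of the center are $O(k^{-2})$.

**Proof:** All estimates are uniform in the input and the plate. The trajectories considered move by $O(k^{-2})$, so they stay where $\chi_0=1$. Let $\bar X$ solve $\dot{\bar X}=A\bar X+Bu$ with $\bar X(t_0)=\bar x$. Let $I_i$ be the time interval on which its clock is within $\tau$ of burst $i$, and let $t_i$ be its left endpoint. Then $|I_i|=O(m\tau)$.

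*Step 1: A place where the pulses do not cancel.* For $z\in\mathbb R^D$, sum over the blocks of burst $i(j)$ to define
$$F_j(t,z)=\sum_{l,b}\psi\Big(\frac{\theta(\bar X(t))-\theta_0}\tau\Big)\cos\Big((le_j+\nu_{lb})\cdot\Big(\frac{\Lambda_{\theta_0}(\bar X(t))}\ell+z\Big)\Big),$$
and put $S_j(t,z)=(\tau\sqrt m)^{-1}\int_{t_0}^tF_j(\cdot,z)$.

By (16), $\Lambda_{\theta_0}(\bar X)/\ell$ changes by $O(M/k)$ within a block. The final value of $S_j$ therefore has the form
$$\operatorname{Re}\sum_lU_l(z)e^{\mathrm il z_j},\qquad U_l(z)=m^{-1/2}\sum_bc_{lb}e^{\mathrm i\nu_{lb}\cdot z},\qquad\tfrac14\le|c_{lb}|\le2.$$

Take $z$ uniformly from the period cube $\mathcal Q=[-\pi kN,\pi kN]^D$. The mean of $\sum_l|U_l|^2$ lies in $[J/16,4J]$. Its variance is at most $16J$, because the frequency differences are distinct. By Chebyshev's inequality,
$$J/32\le\sum_l|U_l(z)|^2\le5J\tag{19}$$
except with probability $1/(2D)$.

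For a $\mathcal Q$-periodic sum $\phi=\sum c_\nu e^{\mathrm i\nu\cdot z}$ with distinct bounded frequencies, Sobolev's inequality and Parseval's identity give
$$\mathbb E\sup_{|z'-z|\le5}|\phi(z')|^2\le C\sum|c_\nu|^2.$$
Applied to $\nabla U_l$, this bound is $O(k^{-2})$.

Next, split each partial sum of $S_j$ into dyadic groups of blocks, at most one from each of $O(k^2)$ generations, and one incomplete block of size $O(1)$. The same bound and Cauchy–Schwarz show that the supremum of $|S_j|+|\nabla S_j|$, over $t$ and $|z'-z|\le5$, has second moment $O(k^4)$. Thus, except with probability $o(1)$,
$$|\nabla U_l(z')|\le k^{-1/2},\qquad|S_j(t,z')|+|\nabla S_j(t,z')|\le k^3\tag{20}$$
for all $l$, $t$ and $|z'-z|\le5$.

Put $\Gamma_i=L(\bar X(t_i))e^{A(t_i-t_0)}\Pi=I+o(1)$. The sets $\Gamma_i\mathcal Q$ and $\mathcal Q$ differ by a fraction $o(1)$ of their volume. A union bound over $j$ gives $\zeta^*\in\mathcal Q$ such that (19) and (20) hold at $z=\Gamma_{i(j)}\zeta^*$ for every $j$.

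For $|\eta|\le5$, the final value of $S_j$ at $\Gamma_{i(j)}\zeta^*+\eta$ is then $P_j(\eta_j)+o(1)$. Here $P_j$ is a trigonometric polynomial of degree at most $J$, with mean zero, mean square at least $J/64$, and modulus at most $3J$. Its positive and negative parts each have mean at least $1/384$.

Choose an interval in $[-\pi,\pi]$ with $P_j\ge1/384$ at one endpoint and $P_j\le-1/384$ at the other. Let $Q_0\subset Q_k$ be the product of these intervals, translated by $\zeta^*$.

*Step 2: The true solutions.* Start a solution $X(t)$ from a point of $E$ with label $\zeta\in Q_0$. Put $\Delta=X-\bar X$ and $z(t)=L(\bar X(t))\Delta(t)/\ell$. We argue by continuation, under the hypothesis
$$\Big|\int_{t_i}^tf(X)\Big|\le2k^3\ell G\qquad(t\in I_i).\tag{21}$$
While (21) holds, $|\Delta|\le k^C\ell G=o(\tau)$, so $f(X)$ vanishes outside the intervals $I_i$.

Up to the end of the last burst, the force changes the labels and the clock by $O(k^3\ell G\tau^{\gamma(H-1)})=o(\ell)$. The remainder in (18) is annihilated by $L(\bar x)$, so it contributes $O(\tau^\gamma)$ to $z$. Hence
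$$z(t_i)=\Gamma_i\zeta^*+\zeta-\zeta^*+o(1).$$
Since $LB=0$, we also have $|\dot z|\le k^CG$. By (15), the total variation of $z$ on $I_i$ is $O(\tau^c)$.

Expand (17) about $\bar X$, using (16). On $I_{i(j)}$,
$$a^{-1}v_j\cdot f(X)=F_j(t,z(t))+O\Big(\frac{|\Delta|}\tau+\frac{\tau|\Delta|+|\Delta|^2}\ell\Big)=F_j(t,z(t))+O(k^CG\tau).$$
By the chain rule, (15) and (20),
$$\frac1{\ell G}\int_{t_{i(j)}}^tv_j\cdot f(X)=S_j(t,z(t))-\int_{t_{i(j)}}^t\nabla S_j\cdot\dot z+O(k^CG\tau\sqrt m)=S_j(t,z(t))+o(1).$$
This improves (21), which therefore holds throughout the stage.

The normalized impulses $\kappa_j=(\ell G)^{-1}\int_{I_{i(j)}}v_j\cdot f(X)$ depend continuously on the starting point and equal $P_j(\zeta_j-\zeta_j^*)+o(1)$. By Lemma 2, $\kappa$ covers $[-\frac1{400},\frac1{400}]^D$.

*Step 3: The next plate.* Follow $\bar X(t)+\ell e^{A(t-t_0)}\Pi\zeta^*$ until its clock equals $1/(k-1)$. Call that time $t^+$ and that state $\bar x^+$. The flight times $s_i=t^+-t_i$ are comparable to $k^{-2}$, and their pairwise differences are comparable to $\tau^\gamma$. By (15), (18) and (21),
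$$X(t^+)-\bar x^+=\ell G\,V\kappa+O(k^C\ell),\qquad Ve_j=e^{As_{i(j)}}Bv_j.\tag{22}$$
Put $L^+=L(\bar x^+)$ and $\Pi^+=V(L^+V)^{-1}$. We claim that the inverse exists and that
$$\|(L^+V)^{-1}\|\le Ck^{2n}\tau^{-\gamma(d-1)},\qquad\|\Pi^+\|\le Ck^{2n}.\tag{23}$$

In Case V, $L^+V=s_1^{n-1}I/(n-1)!$, which proves the claim.

In Case S, replace the columns of $V$ by their successive divided differences at $s_1,\dots,s_d$. This gives $V_0=V\Sigma$ with $\|\Sigma\|\le C\tau^{-\gamma(d-1)}$. Column $\mu$ of $V_0$ is $A^{\mu-1}e^{As_1}Be_1/(\mu-1)!+O(\tau^\gamma)$. Since $n\ge2d$,
$$(L^+V_0)_{j\mu}=\frac{s_1^{\,n-\mu-j}}{(\mu-1)!}\Big(\frac1{(n-\mu-j)!}+O(s_1)\Big).$$
The matrix $[1/(n-\mu-j)!]$ is the Wronskian matrix at $1$ of the monomials $t^{n-\mu-1}/(n-\mu-1)!$, so it is invertible. Thus $\|(L^+V_0)^{-1}\|\le Cs_1^{-n}$. Now $(L^+V)^{-1}=\Sigma(L^+V_0)^{-1}$ and $\Pi^+=V_0(L^+V_0)^{-1}$, which proves (23).

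Let $\ell^+$ be the scale of stage $k-1$. The ratio $\ell^+/\ell$ exceeds every fixed power of $k$, but is $\tau^{-o(1)}$. Since $(I-\Pi^+L^+)V=0$, equation (22) gives (18) at stage $k-1$.

The new label map is $(\ell G/\ell^+)L^+V\kappa+o(1)$. By (15) and (23), the inverse of $(\ell G/\ell^+)L^+V$ sends $2Q_{k-1}$ into $[-\frac1{400},\frac1{400}]^D$. Since $\kappa$ covers that box, the new label map covers $Q_{k-1}$. ∎

**Theorem 3:** Assume (13) in Case V or Case S, and let $f$ be given by (17). For all $M,h>0$ there is $c_*>0$ with the following property. For every measurable input with $|u|\le M$, and every initial state $x$ with $\theta(x)=0$ and $|x-x_*|\le\frac18$, equation (1) with $\omega=0$ has two solutions that are at least $c_*$ apart at some time in $[0,h]$.

**Proof:** Follow any solution until its clock equals $1/k$, and call its state $\bar x$. Let $\Pi$ be the inclusion of the label coordinates. Then $\bar x+\ell\Pi Q_k$ is a $k$-plate, whose diameter tends to zero as $k\to\infty$.

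Apply Lemma 3 repeatedly, down to a fixed large stage $k_1=k_1(M,h)$. The total time and displacement are $O(1/k_1)$. Hence the lemma remains applicable, and the process ends before time $h$.

The labels of the last plate fill $Q_{k_1}$. It therefore contains two states at distance at least some $c_*>0$ that is independent of $k$, $u$ and $x$. Let $k\to\infty$. By Arzelà–Ascoli, the corresponding trajectories converge along a subsequence to two solutions from $x$ with the required separation. ∎

**Remark 2:** The obstruction also appears as extreme sensitivity. The proof separates arbitrarily close states by the same $c_*$, using only the region where $f$ is smooth.

### 4.3 The critical exponent

**Theorem 4:** For all $n\ge2$ and $p\ge1$,
$$1-\frac1{2n}-\frac6{n(p+3)}\ \le\ \alpha^*(n,p)\ \le\ 1-\frac1{2n-\frac1{3p}}.\tag{24}$$
In particular, $\mathcal F_\alpha$ is resilient in every dimension $p$ if and only if $\alpha\ge1-\frac1{2n}$. Moreover, $\alpha^*(n,p)\ge1-\frac1{n-1}$ for $n\ge3$, and
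$$\alpha^*(n,p)=1-\frac1{2n}+O(n^{-3/2})\qquad\text{uniformly in }p.$$

**Proof:** Theorem 2 gives the upper bound, since (11) does not involve $\varepsilon$.

Next we show that (13) excludes resilience. Take a periodic reference with $\dot r_1(t_*)\ne0$, and construct $f$ at $x_*=R(t_*)$. Fix $h>0$. Attack on the intervals $[t_*+jP-h,\ t_*+jP+2h)$, where $P>3h$ is any multiple of the period. This satisfies (2), with an arbitrarily small duty cycle.

Given $M$, take $c_*$ from Theorem 3. Choose $\varepsilon<c_*/2$ so small that any trajectory $\varepsilon$-close to $R$ on $[t_*-h,t_*+h)$ meets the set of initial states in that theorem.

Consider any controller and any outage. If the fallback is bounded by $M$, then some solution violates $|Y-R|\le\varepsilon$ during that outage. Indeed, a solution obeying this bound has two continuations that are $c_*$ apart, and they cannot both obey it. Choosing such a continuation whenever the fallback is bounded by $M$ gives a solution that violates one of the bounds in (3) in every outage.

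Case V now gives the lower bound in (24) for $p\ge2$. Case S with $d=1$ gives $\alpha^*\ge1-\frac1{n-1}$ for $n\ge3$. For $p=1$, the lower bound in (24) is $1-2/n$, which follows from this, or is trivial when $n=2$.

The upper bound in (24) is strictly below $1-\frac1{2n}$, and the lower bound tends to $1-\frac1{2n}$ as $p\to\infty$. This proves the equivalence, including its endpoint. Finally, Case S with $d=\lfloor\sqrt n\rfloor$ gives the asymptotic formula. ∎

## 5 DISCUSSION

The Lipschitz condition can be removed, but the room below it shrinks with the order of the agents. The dimension-free threshold is $3/4$ for second-order agents and $5/6$ for third-order agents. For scalar third-order agents, the type used for the vehicles in [1], Theorem 4 gives $\frac12\le\alpha^*(3,1)\le\frac{14}{17}$.

The converse allows the controller to know both the nonlinearity and the attack schedule. Under an ultimate input bound, neither a larger neural network nor a larger buffer removes the error floor.

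Several limitations remain. The exact value of $\alpha^*(n,p)$ for fixed $n$ and $p$ is not determined, and first-order agents are not treated. Algorithm 1 establishes feasibility, but its search may be very long and its inputs during recovery may exceed $M$. It needs a stored fallback signal, and its disturbance margin is not explicit. State-dependent input gains that vanish are outside the model.

## 6 CONCLUSION

This paper studied how much regularity unknown integrator-chain agents need for arbitrarily accurate consensus under DoS attacks, with ultimately bounded inputs and a bounded known leader. For agents of order $n\ge2$, the exact requirement across all dimensions is Hölder continuity of exponent $1-\frac1{2n}$. A balanced dither, combined with neural feedforward and variable-structure feedback, is sufficient at and above this exponent. Below it, in sufficiently high dimension, a single autonomous nonlinearity defeats every controller.
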